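# Beating the Efficiency Bound with Directionally Unstable Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional stability lets the one-step estimator attain its efficiency bound after an adaptive experiment. We ask whether an *unstable* experiment can make the same estimator do better, whatever the parameter. We consider $k$ targets in a Gaussian linear model of dimension $d$, and compare their summed squared error with the smallest efficiency bound that any policy can have. If $d\le4$ or $k\le2$, this benchmark cannot be beaten, and merely matching it forces directional stability. If $d\ge5$ and $k\ge4$, a two-batch policy beats it asymptotically, on every compact action set whose optimal designs are nonsingular. For three targets we give a sufficient condition, which is also necessary in multi-armed bandits. On the sphere the policy is explicit and dominates every non-adaptive design in finite samples. In high dimension it gives ordinary least squares the risk of the James–Stein estimator.

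## 1 Introduction

An experimenter who samples adaptively would often like to analyze the data with the usual estimator. Lai and Wei (1982) justified this when the design matrix stabilizes. Shen et al. (2026) weakened the requirement to *directional stability*, under which only the empirical Riesz representer of the target has to settle down. They derived an efficiency bound from the canonical gradient of the trajectory, and gave conditions under which the one-step estimator attains it.

In that theory, fluctuations of the representer produce a remainder, and stability serves to make it small. But the remainder is correlated with the leading term, and the policy controls the correlation. Can a policy make the remainder cancel part of the leading term at every parameter value? If so, an experimenter who has committed to the one-step estimator should prefer an unstable experiment to the best stable one.

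**Main message: stability is necessary up to dimension four, and can be improved upon from dimension five.** The table shows when some policy takes the one-step estimator below the best efficiency bound.

| | $d\le4$ | $d\ge5$ |
|---|---|---|
| $k\le2$ | no | no |
| $k=3$ | no | yes, under condition (C) below |
| $k\ge4$ | no | yes |

This is a Stein phenomenon in which the experiment does all the shrinking. For example, in a five-armed bandit, adaptive allocation makes the plain sample means asymptotically more accurate than under equal allocation. With four arms it cannot.

The critical dimension differs from Stein's for a simple reason. Moving an optimal design by a function $f$ of a pilot estimate costs variance of order $f^2$. It creates a bias of order $\nabla f$, which affects the risk through its divergence. Stein's first-order differential inequality therefore becomes a second-order one.

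**Relation to prior work.** Armstrong (2022) and Li and Simchi-Levi (2026) show that adaptivity cannot improve on optimized i.i.d. bounds, in the local minimax sense or for locally unbiased estimators. Our policies have the same asymptotic worst-case risk, and the estimator becomes irregular under them. So there is no conflict with those results, or with the convolution theorem of Shen et al. Whether stability is necessary for asymptotic normality is raised by Praharaj and Khamaru (2025), and answered for variance-aware UCB by Fan et al. (2024). Our necessity theorem concerns risk and covers all policies.

The bias caused by adaptive sampling is usually treated as something to remove (Nie et al., 2018). Woodroofe (1989) and Coad and Woodroofe (1998) studied it by integration by parts and by differentiating the likelihood. Our risk identities use their devices and that of Stein (1981). The impossibility proof uses the method of Blyth (1951).

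Inadmissibility results in the tradition of Stein (1956) and James and Stein (1961) change the estimator. So does the ancillarity paradox of Brown (1990), and Rosenman and Hunter (2026) adapt the design to an estimator that already shrinks. Lane (2022) gains efficiency by adapting to ancillary statistics, which is a different mechanism. A threshold between dimensions four and five also occurs in the control problem of Stein and Zaman (1980). We know of no earlier result in which allocation alone improves everywhere on an optimal design for Gaussian least squares.

**Application to linear bandits on the sphere.** The stabilizing matrix that Shen et al. use for LinUCB has one eigenvalue along the signal and another on its orthogonal complement. Our explicit policy has the same shape, with a pilot estimate in place of the signal. It explores evenly and then briefly favors the greedy action. Least squares then moves toward the projection of the truth on the line through the pilot estimate. This projection is the oracle in Stein's geometric picture of shrinkage (see Brown and Zhao, 2012).

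The paper proves three results.

- **A converse.** For $d\le4$ or $k\le2$, asymptotic minimaxity of the one-step estimator implies uniform directional stability (Section 3).
- **A general construction.** An integral test guarantees an improving policy, and we verify the test for general action sets (Section 4).
- **An exact and large improvement.** On the sphere, domination holds at every horizon $T\ge2d$, and the gain approaches that of James–Stein shrinkage (Section 5).

### 1.1 Data and Statistical Models

**Data.** Let $\mathcal A\subset\mathbb R^d$ be a compact set that spans $\mathbb R^d$. In round $t\le T$, a possibly randomized policy uses the past to choose $x_t\in\mathcal A$, and observes
$$Y_t=x_t^\top\beta+\varepsilon_t .$$
The noise $\varepsilon_t\sim\mathcal N(0,1)$ is independent of $x_t$ and the past. A *multi-armed bandit* is the case $\mathcal A=\{e_1,\dots,e_d\}$.

**Notation.** We index the model by $h=\sqrt T\beta\in\mathbb R^d$. The empirical and pooled design matrices are
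$$\widehat\Sigma_T=\frac1T\sum_{t\le T}x_tx_t^\top,\qquad \bar\Sigma_T=\mathbb E_h\widehat\Sigma_T .$$
Both lie in the compact convex set $\mathcal K=\operatorname{conv}\{xx^\top:x\in\mathcal A\}$. We write $|\cdot|$ for Euclidean and Frobenius norms. Positive constants $c,C$ depend only on the action set and the targets.

### 1.2 Target Estimands and the Benchmark

The targets are $\nu_1^\top\beta,\dots,\nu_k^\top\beta$, where $N=(\nu_1,\dots,\nu_k)$ has rank $k$. Their unpenalized empirical Riesz representers are $\widehat\alpha_j(x)=\nu_j^\top\widehat\Sigma_T^{-1}x$. For any initial fit $b$, the one-step estimator is
$$\nu_j^\top b+\frac1T\sum_t\widehat\alpha_j(x_t)(Y_t-x_t^\top b)=\nu_j^\top\widehat\beta,$$
where $\widehat\beta$ is ordinary least squares. When $\widehat\Sigma_T$ is singular, the estimator may be defined in any way. Its risk is
$$R_T(h)=T\,\mathbb E_h|N^\top(\widehat\beta-\beta)|^2 .$$

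Let $\Phi(\Sigma)=\operatorname{Tr}(N^\top\Sigma^{-1}N)$, extended to singular matrices by $\Phi(\Sigma)=\sup_{\lambda>0}\Phi(\Sigma+\lambda I)$. The efficiency bounds $\bar\sigma_T^2$ of Shen et al., summed over the targets, equal $\Phi(\bar\Sigma_T)$. For every policy and parameter this is at least
$$\Phi_*=\min_{\Sigma\in\mathcal K}\Phi(\Sigma).$$
The minimum exists by lower semicontinuity. An *optimal design* is a finitely supported distribution on $\mathcal A$ whose second-moment matrix attains it. One exists by Carathéodory's theorem.

**Assumption 1.** Every minimizer of $\Phi$ over $\mathcal K$ is nonsingular.

We assume this throughout. It is automatic when $k=d$. In a multi-armed bandit, it says that each arm appears in some target.

**Optimal Riesz representers.** Fix a minimizer $\Sigma_*$. Put $U=\Sigma_*^{-1}N$ and $\alpha_j^*(x)=(U^\top x)_j$. The first-order optimality condition (Kiefer, 1974) is $\operatorname{Tr}(U^\top\Sigma U)\le\Phi_*$ on $\mathcal K$. For nonsingular $\Sigma\in\mathcal K$ and $\Delta=\Sigma^{-1}N-U$, expanding the square gives
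$$\Phi(\Sigma)-\Phi_*=\operatorname{Tr}(\Delta^\top\Sigma\Delta)+\big[\Phi_*-\operatorname{Tr}(U^\top\Sigma U)\big].\tag{1}$$
Both terms are nonnegative, so $U$ does not depend on the chosen minimizer. At $\Sigma=\widehat\Sigma_T$ the first term is
$$D_T=\sum_{j\le k}\|\widehat\alpha_j-\alpha_j^*\|_{L^2(P_T)}^2,$$
where $P_T$ is the empirical law of the actions. Set $D_T=\infty$ if $\widehat\Sigma_T$ is singular. Then $D_T\to0$ in probability is directional stability of all $k$ targets, as in Definition 1 of Shen et al., with stabilizing matrix $\Sigma_*$.

**Definition 1.** A sequence of policies *beats the bound* if
$$\limsup_T\sup_hR_T(h)\le\Phi_*\qquad\text{and}\qquad\limsup_TR_T(h)<\Phi_*\ \text{ for every }h .$$

The following condition matters only when $k=3$.

**Condition (C).** Some optimal design has two support points $x,x'$ outside $\operatorname{span}(\nu_1,\dots,\nu_k)$ such that $U^\top x$ and $U^\top x'$ are linearly independent.

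## 2 Risk of the One-Step Estimator

A *two-batch policy* begins with a deterministic pilot, which contributes $\Sigma_0\succ0$ to $\widehat\Sigma_T$. Let $Z\sim\mathcal N(h,\Sigma_0^{-1})$ be $\sqrt T$ times the pilot's least squares estimate. The remaining actions are functions of $Z$, so $\widehat\Sigma_T=\Sigma(Z)$ for some function $\Sigma$.

For a matrix field $W$, write $\operatorname{div}^2W=\sum_{i,j}\partial_i\partial_jW_{ij}$.

**Proposition 1 (Two-batch risk).** Let $W=\Sigma^{-1}NN^\top\Sigma^{-1}$ and $\zeta=\Sigma_0(Z-h)$. Then
$$R_T(h)=\mathbb E\,\Phi(\Sigma(Z))+\mathbb E\operatorname{Tr}\big[W(Z)(\zeta\zeta^\top-\Sigma_0)\big].\tag{2}$$
For any bounded $C^2$ matrix field $W$ with bounded derivatives,
$$\mathbb E\operatorname{Tr}\big[W(Z)(\zeta\zeta^\top-\Sigma_0)\big]=\mathbb E\operatorname{div}^2W(Z).\tag{3}$$
If $d\ge3$, it suffices in (3) that $W$ be $C^2$ off the origin, with derivatives of order $j\le2$ bounded by $C(1+|z|^{-j})$.

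Appendix A has the proof. The first term of (2) is at least $\Phi_*$. The second would vanish if the noise were independent of the whole design, and any gain must come from it.

## 3 Necessity of Directional Stability

**Theorem 1 (Matching the bound forces stability).** Suppose one of the following holds:

- (a) $d\le4$;
- (b) $k\le2$;
- (c) the model is a multi-armed bandit, $k=3$, and (C) fails.

Then every sequence of policies with $\limsup_T\sup_hR_T(h)\le\Phi_*$ satisfies
$$\sup_h\mathbb P_h(D_T>\delta)\to0\ \text{ for all }\delta>0,\qquad\sup_h|R_T(h)-\Phi_*|\to0 .$$
If $\sup_hR_T(h)\le\Phi_*$ at a fixed horizon, then $D_T=0$ almost surely and $R_T\equiv\Phi_*$.

The policies may be fully sequential, and no lower bound on the eigenvalues of $\widehat\Sigma_T$ is assumed.

*Proof sketch.* Average the risk against a slowly varying prior $\pi$. By (1), instability has a quadratic cost. Its benefit is linear, with coefficient $\nabla^2\pi/\pi$. The net benefit is therefore at most a multiple of $\int|\nabla^2\pi|^2/\pi$. Up to dimension four, this integral can tend to zero while $\pi$ stays bounded below on a fixed ball. In cases (b) and (c) only some second derivatives appear, and anisotropic priors achieve the same. Appendix B gives the details. ∎

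## 4 Beating the Bound

**Theorem 2 (A Stein phenomenon by design).** Let $d\ge5$. Suppose that $k\ge4$, or that $k=3$ and (C) holds. Then there are two-batch policies such that, for all large $T$ and all $h\in\mathbb R^d$,
$$R_T(h)\le\Phi_*-c\exp(-h^\top\Sigma_*h/4)+C/T .$$
In particular, they beat the bound.

*Proof sketch.* Perturb the weights of an optimal design by $f(Z)$. To first order, the risk changes by $-2\,\mathbb E\,\mathcal Lf(Z)$, where $\mathcal L$ is a second-order operator with constant coefficients. All other terms are quadratic in $f$ and its derivatives.

Let $Q$ be the squared norm of the symbol of $\mathcal L$. If $1/Q$ is integrable near zero, then $\mathcal L$ has a smoothed right inverse from $L^1$ to $L^2$. Squaring maps $L^2$ back to $L^1$, so a contraction produces an $f$ whose gain exceeds its cost at every point.

The polynomial $Q$ is homogeneous of degree four, which accounts for $d\ge5$. Its zeros away from the origin are controlled by the structure of the optimal design. See Appendix C. ∎

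The integral test resembles the transience criterion of Chung and Fuchs (1951). A link between admissibility and recurrence goes back to Brown (1971).

**Corollary 1.**

1. If $k=d$, then on every compact spanning action set the bound can be beaten if and only if $d\ge5$.
2. In a multi-armed bandit, it can be beaten if and only if $d\ge5$ and either $k\ge4$, or $k=3$ and (C) holds.

Thus five arms is the threshold both for all arm means and for all contrasts against a control. With five arms, the bound can be beaten for $(\beta_1,\ \beta_2-\beta_3,\ \beta_4-\beta_5)$. It cannot be beaten for $(\beta_1,\ \beta_2,\ \beta_3+\beta_4+\beta_5)$.

**Remark 1 (The improving policies are unstable).** They satisfy $\widehat\Sigma_T\succeq cI$. Suppose all $k$ targets were directionally stable at some $h$, for any stabilizing matrices. Then $\widehat\Sigma_T^{-1}N$ would be bounded and asymptotically deterministic. The martingale isometry would give $R_T(h)=\mathbb E_h\Phi(\widehat\Sigma_T)+o(1)\ge\Phi_*+o(1)$, contradicting Theorem 2.

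The term $C/T$ in Theorem 2 comes from rounding allocations to integers. The next section treats an action set where no rounding is needed.

## 5 Instantiation on the Sphere

Let $\mathcal A$ be the unit sphere and $N=I$. Then $\Sigma_*=I/d$ and $\Phi_*=d^2$. Least squares under any nonsingular non-adaptive design has mean squared error at least $d^2/T$.

Let $d\ge5$ and $c_d=(d-3)(d-4)$. Choose $y_0$ and an integer $T_0$ with
$$0<y_0\le\frac{d-1}5,\qquad d\le T_0\le T-d,\qquad\frac{T_0}T\le1-\frac{y_0}{d-1}.\tag{4}$$
For every $T\ge2d$, one may take $T_0=\lfloor T/2\rfloor$. The policy has two steps.

1. Play $T_0$ actions with $\sum x_tx_t^\top=(T_0/d)I$. Let $\widehat\beta_0$ be their least squares estimate and $P$ the projection on its span.
2. Choose the other actions so that
$$d\,\widehat\Sigma_T=(1+y)P+\Big(1-\frac y{d-1}\Big)(I-P),\qquad\frac1y=\frac1{y_0}+\frac{2T|\widehat\beta_0|^2}{d\,c_d}.$$

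**Theorem 3 (Exact domination and James–Stein risk).** This policy is feasible, and
$$\mathbb E|\widehat\beta-\beta|^2<\frac{d^2}T\qquad\text{for every }\beta\in\mathbb R^d .$$
If $d\ge13$ and $T\ge d^2$, one may take $y_0=d^{1/3}$ and $T-T_0=\lceil Ty_0/(d-1)\rceil$. Then, in addition,
$$\mathbb E|\widehat\beta-\beta|^2\le\frac{d^2}T\left(\frac{|\beta|^2}{|\beta|^2+d^2/T}+\frac{11}{d^{2/3}}\right).\tag{5}$$

The proof is in Appendix D. By Theorem 1, the first conclusion is impossible for any policy when $d\le4$.

At $T=d^2$ and large $d$, (5) roughly halves the worst-case error over $|\beta|\le1$. Only about a $d^{-2/3}$ fraction of the rounds is adaptive.

**Remark 2 (Changing the estimator would add little).** Let $\beta\sim\mathcal N(0,\tau^2I/d)$. Since $\operatorname{Tr}\widehat\Sigma_T=1$, every policy combined with every estimator has Bayes risk at least
$$\mathbb E\operatorname{Tr}\big(T\widehat\Sigma_T+d\tau^{-2}I\big)^{-1}\ge\frac{d^2}T\cdot\frac{\tau^2}{\tau^2+d^2/T}.$$
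By (5) and Jensen's inequality, our policy with plain least squares is within $11d^{-2/3}\cdot d^2/T$ of this, for all $\tau$ at once.

## 6 Discussions

For one or two targets, and for any targets in dimension at most four, the one-step estimator cannot match the best bound uniformly without directional stability. With more targets and dimensions, the same estimator can profit from instability.

As with Stein's estimator, the gain is in the summed error, and it is concentrated around a center that the experimenter may choose. It does not justify the usual Wald intervals under the improving policies.

Under Assumption 1, one case is left open: $k=3$ and $d\ge5$ with (C) failing, outside multi-armed bandits. We have also not treated singular optimal designs, unknown noise laws, or random contexts. Contexts restrict the available perturbations, so the answer should depend on their distribution.

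## References

- Armstrong, T. B. (2022). Asymptotic efficiency bounds for a class of experimental designs. arXiv:2205.02726.
- Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22.
- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.
- Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18.
- Brown, L. D. and Zhao, L. H. (2012). A geometrical explanation of Stein shrinkage. *Statist. Sci.* 27.
- Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* 6.
- Coad, D. S. and Woodroofe, M. (1998). Approximate bias calculations for sequentially designed experiments. *Sequential Anal.* 17.
- Fan, Y., Han, Y., Lv, J., Xu, X. and Zhou, Z. (2024). Allocation stability and Wald inference under variance-aware UCB. arXiv:2412.08843.
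- Fillmore, P. A. (1969). On sums of projections. *J. Funct. Anal.* 4.
- James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*
- Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Ann. Statist.* 2.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
- Lane, A. (2022). Efficiency requires adaptation. arXiv:2206.10437.
- Li, J. and Simchi-Levi, D. (2026). Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190.
- Nie, X., Tian, X., Taylor, J. and Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.
- Praharaj, S. and Khamaru, K. (2025). On instability of minimax optimal optimism-based bandit algorithms. arXiv:2511.18750.
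- Rosenman, E. T. R. and Hunter, K. B. (2026). Adaptive experimental design using shrinkage estimators. arXiv:2602.07404.
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
- Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.*
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Stein, C. and Zaman, A. (1980). Admissibility of the Bayes procedure corresponding to the uniform prior distribution for the control problem in four dimensions but not in five. Technical report, Stanford University.
- Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.* 17.

# Appendix

The four parts contain the full proofs:

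- Appendix A: the risk identity.
- Appendix B: necessity of directional stability.
- Appendix C: the general construction.
- Appendix D: the policy on the sphere.

Throughout, let $S=T^{-1/2}\sum_tx_tY_t$ and
$$M=S-\widehat\Sigma_Th=T^{-1/2}\sum_tx_t\varepsilon_t .$$
When $\widehat\Sigma_T$ is invertible, $\sqrt T(\widehat\beta-\beta)=\widehat\Sigma_T^{-1}M$. Since $M$ is a normalized martingale with bounded actions, $\mathbb E_hMM^\top=\bar\Sigma_T$ and $\mathbb E_h|M|^4\le C$.

## A Risk identity

*Proof of Proposition 1.* The pilot contributes $\zeta$ to $M$. Given the pilot, the second batch contributes a centered Gaussian with covariance $\Sigma(Z)-\Sigma_0$. The loss is $M^\top W(Z)M$, so its conditional mean is
$$\operatorname{Tr}\big[W(Z)(\zeta\zeta^\top+\Sigma(Z)-\Sigma_0)\big].$$
As $\operatorname{Tr}(W\Sigma)=\Phi(\Sigma)$, this proves (2).

The density $\gamma$ of $Z$ satisfies $\nabla^2\gamma=(\zeta\zeta^\top-\Sigma_0)\gamma$. Two integrations by parts give (3). If $W$ is singular at the origin, first remove a ball of radius $\delta$. The boundary terms are $O(\delta^{d-2})$, and $|z|^{-2}$ is locally integrable, so we may let $\delta\to0$. ∎

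## B Necessity of directional stability

Put $\Gamma=\Phi(\widehat\Sigma_T)-\Phi_*\in[0,\infty]$.

The minimizers of $\Phi$ form a compact set of nonsingular matrices. Fix $\lambda_0>0$ smaller than all their eigenvalues, and let
$$\mathcal K_0=\{\Sigma\in\mathcal K:\lambda_{\min}(\Sigma)\le\lambda_0\}.$$
The relatively open sets $\{\Sigma:\Phi(\Sigma+\lambda I)>\Phi_*+\lambda\}$ increase as $\lambda\downarrow0$ and cover the compact set $\mathcal K_0$. Hence there is $\lambda_1>0$ with
$$\Phi(\Sigma+\lambda_1I)>\Phi_*+\lambda_1\qquad\text{on }\mathcal K_0.\tag{6}$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^{d\times k}$ onto the span of the matrices $\Sigma^{-1}N-U$, for nonsingular $\Sigma\in\mathcal K$.

**Lemma 1.** There is $\epsilon_0>0$ with the following property. Let $\pi=e^{-V}$ be smooth, with $\int(1+|h|^2)\pi<\infty$ and $|\nabla V|^2+\|\nabla^2V\|_{\rm op}\le\epsilon_0$. Put $J=\nabla^2\pi/\pi$. Then, for every horizon and policy,
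$$\int\pi\,(R_T-\Phi_*)\ \ge\ c\int\pi\,\mathbb E_h(\Gamma\wedge1)-C\int\pi\,|\Pi(JU)|^2 .$$

*Proof.* Write $\Sigma=\widehat\Sigma_T$. The policy does not depend on $h$, so the likelihood is proportional to
$$L(h)=\exp(h^\top S-h^\top\Sigma h/2).$$
Since $S$ lies in the range of $\Sigma$, the function $L$ and its first two derivatives are bounded in $h$. Also $\nabla^2L=(MM^\top-\Sigma)L$.

Let $\langle\cdot\rangle$ denote posterior expectation under $\pi$. Integrating by parts twice gives
$$\langle MM^\top\rangle=\Sigma+\langle J\rangle .\tag{7}$$
Note that $\|J\|_{\rm op}\le\epsilon_0$. With $\ell=T|N^\top(\widehat\beta-\beta)|^2$, we claim that for every data set
$$\langle\ell\rangle-\Phi_*-\operatorname{Tr}(U^\top\langle J\rangle U)\ \ge\ c(\Gamma\wedge1)-C\big\langle|\Pi(JU)|^2\big\rangle .\tag{8}$$

*Case $\Sigma\notin\mathcal K_0$.* Let $\Delta=\Sigma^{-1}N-U$. Then $\ell=|(U+\Delta)^\top M|^2$, and (1) gives $|\Delta|^2\le\Gamma/\lambda_0$. By (7), the left side of (8) equals
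$$\Gamma+2\operatorname{Tr}\big(\Delta^\top\langle\Pi(JU)\rangle\big)+\operatorname{Tr}(\Delta^\top\langle J\rangle\Delta).$$
By Young's and Jensen's inequalities, this is at least
$$\Gamma-\Big(\frac{\lambda_0}4+\epsilon_0\Big)|\Delta|^2-\frac4{\lambda_0}\big\langle|\Pi(JU)|^2\big\rangle .$$
So (8) holds if $\epsilon_0\le\lambda_0/4$.

*Case $\Sigma\in\mathcal K_0$.* The negative log posterior density has Hessian at most $\Sigma+\epsilon_0I$. By the Cramér–Rao inequality for a location family, the posterior covariance is at least $(\Sigma+\epsilon_0I)^{-1}$. However the estimator is defined, (6) then gives $\langle\ell\rangle\ge\Phi_*+\lambda_1$, provided $\epsilon_0\le\lambda_1$. If also $\epsilon_0|U|^2\le\lambda_1/2$, the left side of (8) is at least $\lambda_1/2$.

Finally, integrate (8) over the marginal measure of the data. The trace term vanishes because $\int\pi J=\int\nabla^2\pi=0$. ∎

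*Proof of Theorem 1.*

**Step 1: Choice of priors.** Fix $h_0$. In case (a), put $\theta=h-h_0$ and omit $\eta$ below. In cases (b) and (c), complete $U$ to an invertible matrix $(U,U')$ and write $h-h_0=U\theta+U'\eta$, with $\theta\in\mathbb R^k$. Take
$$V=v+(1+|\eta|^2)^{\epsilon_1/2},\qquad v=\varrho(\theta)^\epsilon,\qquad0<\epsilon\le\epsilon_1\le1 .$$
In cases (a) and (b), let $\varrho=(1+|\theta|^2)^{1/2}$. In case (c), let
$$\varrho=\big(1+\theta_1^2+(\theta_2^2+\theta_3^2)^2\big)^{1/4}.$$

In all cases $|\nabla\log\varrho|\le C/\varrho$ and $|\nabla^2\log\varrho|\le C/\varrho^2$. Therefore
$$|\nabla_\theta\pi|/\pi\le C\epsilon v/\varrho,\qquad|\nabla_\theta^2\pi|/\pi\le C\epsilon v^2/\varrho^2 .$$
Since $v\le\varrho$, and the $\eta$ part obeys the same estimates, Lemma 1 applies once $\epsilon_1$ is a small enough constant.

We check that, for a suitable exponent $j$,
$$|\Pi(JU)|^2\le C\epsilon^2v^4\varrho^{-j},\qquad\operatorname{vol}\{\theta:\varrho\le r\}\le Cr^j\quad(r\ge1).\tag{9}$$

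In case (a), this holds with $j=4$.

In case (b), each entry of $\nabla^2\pi\,U$ involves at least one $\theta$-derivative. So (9) holds with $j=2$.

In case (c), all matrices in $\mathcal K$ are diagonal, so $\Sigma^{-1}N-U$ is a diagonal matrix times $U$. As $U$ has no zero row,
$$|\Pi(JU)|^2\le C\sum_a(e_a^\top JUU^\top e_a)^2 .$$
The optimal design uses every arm and (C) fails. Hence the vectors $U^\top e_a$ with $e_a\notin\operatorname{col}(N)$ are all parallel. An orthogonal transformation of the targets preserves the loss, so we may assume that they lie along the first axis.

For these arms, $UU^\top e_a$ points in the $\theta_1$ direction. Since $|\partial_{\theta_1}\log\varrho|\le\varrho^{-2}$, their terms are $O(\epsilon^2v^4\varrho^{-4})$. For the other arms $e_a\in\operatorname{col}(U)$, so both derivatives are in $\theta$ and the same bound holds. The volume in (9) is $O(r^2\cdot r\cdot r)$. Thus (9) holds with $j=4$.

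Summing over the shells $2^i\le\varrho<2^{i+1}$, we obtain
$$\int\pi|\Pi(JU)|^2\le C\epsilon^2\sum_{i\ge0}\exp(-2^{i\epsilon}/2)\le C\epsilon .$$

**Step 2: Stability.** Let $\delta_T=(\sup_hR_T-\Phi_*)_+$ and $m_\epsilon=\int\pi$. The latter does not depend on $h_0$. On the unit ball around $h_0$ we have $\pi\ge c$, uniformly in $\epsilon$. Lemma 1 gives
$$\int_{|h-h_0|\le1}\mathbb E_h(\Gamma\wedge1)\,dh\le C(\delta_Tm_\epsilon+\epsilon).$$

For $u=h_0-h$ with $|u|\le1$, the likelihood ratio is
$$\frac{d\mathbb P_{h_0}}{d\mathbb P_h}=\exp(u^\top M-u^\top\widehat\Sigma_Tu/2).$$
Its square is the likelihood ratio for the shift $2u$, times the bounded factor $\exp(u^\top\widehat\Sigma_Tu)$. By Cauchy–Schwarz, $[\mathbb E_{h_0}(\Gamma\wedge1)]^2\le C\,\mathbb E_h(\Gamma\wedge1)$. Therefore
$$\sup_{h_0}\,[\mathbb E_{h_0}(\Gamma\wedge1)]^2\le C(\delta_Tm_\epsilon+\epsilon).\tag{10}$$
Letting $T\to\infty$ and then $\epsilon\to0$ shows that $\Gamma\to0$ in probability, uniformly in $h_0$.

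Fix $\delta<\lambda_1$ and let $E=\{\Gamma\le\delta\}$. On $E$, (6) gives $\widehat\Sigma_T\succ\lambda_0I$. By (1), on this event,
$$D_T\le\delta,\qquad|\Delta|^2\le\delta/\lambda_0,\qquad\operatorname{Tr}(U^\top\widehat\Sigma_TU)\ge\Phi_*-\delta .$$
This proves uniform stability.

**Step 3: The risk.** These bounds give
$$\sqrt{R_T(h)}\ge\big(\mathbb E_h|U^\top M|^2\mathbf 1_E\big)^{1/2}-C\sqrt\delta .$$
The moment bounds on $M$ give
$$\mathbb E_h|U^\top M|^2\mathbf 1_E\ge(\Phi_*-\delta)\mathbb P_h(E)-C\,\mathbb P_h(E^c)^{1/2}.$$
Letting $T\to\infty$ and then $\delta\to0$ yields $\liminf_T\inf_hR_T(h)\ge\Phi_*$.

If $\delta_T=0$ at a fixed horizon, (10) gives $\Gamma=0$ almost surely. Then (1) gives $\Delta=0$ and $R_T(h)=\mathbb E_h\operatorname{Tr}(U^\top\widehat\Sigma_TU)=\Phi_*$. ∎

## C The general construction

Fix an optimal design with support $a_1,\dots,a_p$ and weights $w_i>0$. If $k=3$, take one that satisfies (C). Any two minimizers are comparable up to constants, and we first work with $\Sigma_*=\sum_iw_ia_ia_i^\top$; this is the matrix meant in Theorem 2.

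Replace $x$, $N$ and $\beta$ by $\Sigma_*^{-1/2}x$, $\Sigma_*^{-1/2}N$ and $\Sigma_*^{1/2}\beta$. This preserves the risk and condition (C). Now $\Sigma_*=I$ and $U=N$.

The numbers $|N^\top a_i|^2$ are at most $\Phi_*$ and have weighted mean $\Phi_*$. Hence
$$\sum_iw_ia_ia_i^\top=I,\qquad|N^\top a_i|^2=\Phi_*\ \text{ for every }i.\tag{11}$$

For $\omega\in\mathbb R^d$, define
$$l_i(\omega)=a_i^\top\omega,\qquad m_i(\omega)=a_i^\top NN^\top\omega,\qquad q_i=l_im_i,$$
$$\bar q=\sum_iw_iq_i=|N^\top\omega|^2,\qquad Q=\sum_iw_i(q_i-\bar q)^2 .$$

**Lemma 2 (Integral test).** Under the hypotheses of Theorem 2, $\int_{|\omega|\le1}Q(\omega)^{-1}d\omega<\infty$.

*Proof.* The polynomial $Q$ is homogeneous of degree four and $d\ge5$. By polar coordinates, it suffices to prove integrability near each $\omega_0\ne0$ with $Q(\omega_0)=0$.

*Case 1: $N^\top\omega_0\ne0$.* Every $q_i(\omega_0)$ equals $\bar q(\omega_0)>0$. So $\rho_i=m_i(\omega_0)/l_i(\omega_0)$ is positive.

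Suppose $y$ is orthogonal to all the gradients $\nabla q_i(\omega_0)$. Then $m_i(y)=-\rho_il_i(y)$, and
$$|N^\top y|^2=\sum_iw_il_i(y)m_i(y)=-\sum_iw_i\rho_il_i(y)^2 .$$
Thus every $l_i(y)$ vanishes, and $y=0$ by (11).

The gradients of the $q_i$ therefore span $\mathbb R^d$. Those of the functions $q_i-\bar q$ span at least $d-1\ge3$ dimensions. Take three of these functions as local coordinates $u_1,u_2,u_3$. Then $Q\ge c(u_1^2+u_2^2+u_3^2)$, and $1/Q$ is locally integrable.

*Case 2: $N^\top\omega_0=0$.* The set $I_0=\{i:l_i(\omega_0)\ne0\}$ is nonempty. For every $\omega$,
$$\sum_{i\in I_0}w_il_i(\omega_0)m_i(\omega)=\omega_0^\top NN^\top\omega=0 .$$
Near $\omega_0$, the $l_i$ with $i\in I_0$ keep their signs. So at each nearby $\omega$, some $q_i(\omega)$ is nonpositive. This gives $\bar q\le C\sqrt Q$, and then $|q_j|\le C\sqrt Q$ for every $j$.

Fix $i\in I_0$. For every $j$ we have shown that, near $\omega_0$,
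$$\sqrt Q\gtrsim|m_i|+|l_jm_j|+|N^\top\omega|^2.\tag{12}$$
By (11), $m_i$ is a nonzero linear function of $N^\top\omega$. Choose linear coordinates $u_1,\dots,u_d$ such that $u_1=m_i$ and $(u_1,\dots,u_k)$ is an invertible function of $N^\top\omega$. Write $u'=(u_2,\dots,u_k)$.

If $k\ge4$, drop the middle term of (12). Integrating $1/Q$ over $u_1$ leaves a multiple of $|u'|^{-2}$. This is locally integrable on $\mathbb R^{k-1}$.

If $k=3$, condition (C) supplies $j$ such that $a_j\notin\operatorname{col}(N)$ and $N^\top a_j$ is not parallel to $N^\top a_i$. We may therefore take $u_2=m_j$ and $u_4=l_j$. Integrating over $u_1$ leaves a multiple of
$$\frac1{|u_2u_4|+|u'|^2}\le\frac1{|u_2u_4|^{1/2}|u'|}\le|u_2|^{-3/4}|u_3|^{-3/4}|u_4|^{-1/2}.$$
This is locally integrable. ∎

*Proof of Theorem 2.*

**Step 1: Expansion.** Let $f:\mathbb R^d\to[-\frac14,\frac14]^p$ be $C^2$, with $\sum_iw_if_i=0$. Put
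$$\Sigma(z)=\sum_iw_i(1+f_i(z))a_ia_i^\top,\qquad W=\Sigma^{-1}NN^\top\Sigma^{-1}.$$
By (11), the linear term of $\Phi(\Sigma)$ in $f$ vanishes, so $\Phi(\Sigma)\le\Phi_*+C|f|^2$. Also
$$W=NN^\top-\sum_iw_if_i\big(a_ia_i^\top NN^\top+NN^\top a_ia_i^\top\big)+H(f),$$
where $H$ is smooth on the cube, and $H$ and its first derivatives vanish at zero.

Define $\mathcal Lf=\sum_iw_iq_i(\nabla)f_i$. The chain rule gives
$$\Phi(\Sigma)+\operatorname{div}^2W\le\Phi_*-2\mathcal Lf+C\sum_{|\alpha|\le2}|\partial^\alpha f|^2 .$$

Fix an integer $s>d/2+2$. For $f$ in the Sobolev space $H^s$, let
$$\mathcal E(f)=\sum_{|\alpha|\le s}|\partial^\alpha f|^2,\qquad\text{so that}\quad\|\mathcal E(f)\|_1=\|f\|_{H^s}^2 .$$
Let $g$ be the standard Gaussian density on $\mathbb R^d$. It is bounded below on the unit ball. The Sobolev embedding on unit balls therefore gives a constant $C_1$ such that, pointwise,
$$\Phi(\Sigma)+\operatorname{div}^2W\le\Phi_*-2\mathcal Lf+C_1\,g*\mathcal E(f).\tag{13}$$

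**Step 2: A right inverse.** Define $G=(G_1,\dots,G_p)$ through Fourier transforms:
$$\widehat G_i=-\frac{(q_i-\bar q)\,\widehat g}{Q}.$$
Then $\sum_iw_i|\widehat G_i|^2=\widehat g^{\,2}/Q$. Lemma 2, the homogeneity of $Q$ and the decay of $\widehat g$ show that $G\in H^s$. It is real, because $\widehat G$ is real and even.

The symbol of $q_i(\nabla)$ is $-q_i$, and $\sum_iw_iq_i(q_i-\bar q)=Q$. Hence $\sum_iw_iG_i=0$ and $\mathcal LG=g$. For $\psi\in L^1$, the function $f=G*\psi$ thus satisfies
$$\sum_iw_if_i=0,\qquad\mathcal Lf=g*\psi,\qquad\|f\|_{H^s}\le\|G\|_{H^s}\|\psi\|_1 .$$

**Step 3: A fixed point.** On the closed set $\{\psi\ge0:\|\psi\|_1\le2\epsilon\}\subset L^1$, consider
$$\psi\longmapsto\epsilon g+C_1\mathcal E(G*\psi).$$
By Cauchy–Schwarz,
$$\|\mathcal E(f)-\mathcal E(f')\|_1\le\|f-f'\|_{H^s}\|f+f'\|_{H^s}.$$
So the map is a contraction of this set into itself when $4\epsilon C_1\|G\|_{H^s}^2<1$. Let $\psi$ be its fixed point and $f=G*\psi$.

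By Sobolev embedding, $f$ is $C^2$ with bounded derivatives, and $|f_i|\le\frac14$ for small $\epsilon$. Since $C_1\mathcal E(f)\le\psi$ and $\psi\ge\epsilon g$, (13) becomes
$$\Phi(\Sigma)+\operatorname{div}^2W\le\Phi_*-g*\psi\le\Phi_*-\epsilon\,g*g.\tag{14}$$

**Step 4: The policy.** In the pilot, play each $a_i$ exactly $\lfloor Tw_i/2\rfloor$ times. Then $\Sigma_0=I/2+O(1/T)$. After observing $Z$, complete the counts to integers that sum to $T$ and lie within one of $Tw_i(1+f_i(Z))$. This is possible for large $T$, since $1+f_i\ge\frac34$.

Now $\widehat\Sigma_T=\Sigma(Z)+O(1/T)$, uniformly in $Z$. Both $\Phi$ and $W$ are Lipschitz functions of the design matrix on $\{\Sigma\succeq I/2\}$, and $\mathbb E|\zeta|^2=\operatorname{Tr}\Sigma_0$ is bounded. Replacing $\widehat\Sigma_T$ by $\Sigma(Z)$ in (2) therefore costs $O(1/T)$, uniformly in $h$. By (3) and (14),
$$R_T(h)\le\Phi_*-\epsilon\,\mathbb E(g*g)(Z)+C/T .$$
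The expectation is the $\mathcal N(0,2I+\Sigma_0^{-1})$ density at $h$, which is at least $ce^{-|h|^2/4}$. Undoing the change of coordinates gives the theorem. ∎

## D The policy on the sphere

*Proof of Theorem 3.*

**Step 1: Feasibility.** A positive semidefinite $d\times d$ matrix with integer trace $j\ge d$ is a sum of $j$ matrices $xx^\top$ with $|x|=1$ (Fillmore, 1969). To see this, write it as $FF^\top$ with $F\in\mathbb R^{d\times j}$. The symmetric matrix $F^\top F-I_j$ has trace zero, so it has zero diagonal in some orthonormal basis. In that basis the columns of $F$ are unit vectors.

By (4), the matrices required of the two batches are positive semidefinite. Their traces are $T_0\ge d$ and $T-T_0\ge d$, so both can be realized.

**Step 2: The risk integrand.** Multiply the actions by $\sqrt d$ and divide $\beta$ by $\sqrt d$. In terms of the original parameter,
$$h=\sqrt{T/d}\,\beta,\qquad R_T=(T/d)\,\mathbb E|\widehat\beta-\beta|^2,\qquad\Phi_*=d .$$
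Also $Z\sim\mathcal N(h,I/\kappa)$, where $\kappa=T_0/T$.

Put $n=d-1\ge4$, $r=|z|$ and $r_0^2=c_d/(2y_0)$. Define
$$y=\frac{c_d}{2(r^2+r_0^2)},\qquad b=\frac yn\le\frac15,\qquad u=\frac{r^2}{r^2+r_0^2}\in[0,1].$$
Derivatives in $r$ satisfy $ry'=-2uy$ and $r^2y''=(8u^2-2u)y$.

The field $W=\Sigma^{-2}$ has radial eigenvalue $A=(1+y)^{-2}$ and tangential eigenvalue $B=(1-b)^{-2}$. It meets the last condition of Proposition 1. Its divergence is $[A'+n(A-B)/r]\,z/r$. Taking the divergence again,
$$r^2\operatorname{div}^2W=\underbrace{r^2A''+2nrA'-n(n-1)(1-A)}_{\rm(I)}+\underbrace{\big(-nrB'-n(n-1)(B-1)\big)}_{\rm(II)}.$$

*Term (I).* Differentiation gives
$$r^2A''+2nrA'=\frac y{(1+y)^3}\Big[(8n+4)u-16u^2+\frac{24u^2y}{1+y}\Big].$$
For $n\ge4$, the function $(8n+4)u-16u^2$ increases on $[0,1]$. So the bracket is at most
$$8n-12+24y\le(4n-6)(2+y)(1+y).$$
Since $1-A=y(2+y)/(1+y)^2$, it follows that
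$${\rm(I)}\le-(n^2-5n+6)(1-A)=-c_d(1-A).$$

*Term (II).* Since $n-1\ge3$ and $(2-b)(1-b)\ge36/25$,
$${\rm(II)}=\frac y{(1-b)^3}\big[4u-(n-1)(2-b)(1-b)\big]\le0 .$$

*The variance cost.* Using $1-A\ge y/(1+y)$,
$$\Phi(\Sigma)-d=\frac{y(y+b)}{(1+y)(1-b)}\le\frac{25}{16}\cdot\frac{y^2}{1+y}\le2y(1-A).$$

Proposition 1 now gives, with $r=|Z|$,
$$R_T(h)\le d-\mathbb E\Big[(1-A)\Big(\frac{c_d}{r^2}-2y\Big)\Big].\tag{15}$$
Both factors are strictly positive, because $y>0$ and $2y=c_d/(r^2+r_0^2)$. This proves strict domination.

**Step 3: The size of the gain.** For $d\ge13$ and $T\ge d^2$, the stated choices satisfy (4). They also give $1-\kappa\le y_0/n+1/T$. From (15),
$$R_T(h)\le d-c_d\,\mathbb Er^{-2}+\mathbb E[c_dA/r^2]+2y_0 .$$

By Jensen's inequality, $\mathbb Er^{-2}\ge\kappa/(|h|^2+d)$. Moreover,
$$d^2-\kappa c_d=7d-12+(1-\kappa)c_d\le(7+y_0)d .$$
Hence
$$d-c_d\,\mathbb Er^{-2}\le\frac{d|h|^2}{|h|^2+d}+7+y_0 .$$

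If $r\le r_0$, then $y\ge y_0/2$ and $A\le4/y_0^2$. If $r>r_0$, then $c_dA/r^2\le4y/(1+y)^2\le1$. A noncentral chi-square variable is stochastically larger than a central one, so $\mathbb Er^{-2}\le1/(d-2)$. Together these give
$$\mathbb E[c_dA/r^2]\le1+4d/y_0^2 .$$

With $y_0=d^{1/3}\ge2$, we conclude that
$$R_T(h)\le\frac{d|h|^2}{|h|^2+d}+8+7d^{1/3}\le\frac{d|h|^2}{|h|^2+d}+11d^{1/3}.$$
Substituting $|h|^2=T|\beta|^2/d$ and multiplying by $d/T$ gives (5). ∎
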